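\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CR}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\bar{\sigma}}
\newcommand{\wh}{\widehat}

\title{Off-policy estimation without overlap:\\
Which function classes admit instance optimality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a linear functional from observational data when the behavioral policy is unknown and the importance ratio may be unbounded or undefined. Mou, Ding, Wainwright and Bartlett proved a local minimax lower bound for every convex symmetric class of regression functions. They attained it for balls in a reproducing kernel Hilbert space, and conjectured that minimax linear estimation attains it for every Donsker class. We prove an upper bound for every bounded convex symmetric class and every policy, assuming only second moments for the noise. It exceeds the lower bound by a factor of order $1+\Gamma^2$, where $\Gamma$ is the largest Euclidean norm of random-sign noise that the class can fit. There is an additional remainder when the state distribution in the functional must be estimated. Conversely, if $\Gamma=\infty$, then no estimator that is ignorant of the sampling distribution attains the lower bound at all instances. For known functionals, instance optimality is therefore possible if and only if $\Gamma<\infty$. The conjecture holds for universal Donsker classes, and fails by a polynomial factor if the class is only Donsker under the sampling and target distributions. The Donsker property is not necessary: a H\"older ball of smoothness $s$ in dimension $d$ qualifies exactly when $s\ge d/2$, endpoint included.
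\end{abstract}

\section{Introduction}

Treatment effects and policy values are linear functionals of a regression function. They are often estimated from data collected under a policy that rarely, or never, takes the actions of interest. The semi-parametric efficiency bound is then typically infinite, and the attainable accuracy depends on the class $\F$ used to model the regression function.

Mou, Ding, Wainwright and Bartlett~\cite{MDWB} proposed a modulus of continuity of $\F$ as a replacement for the efficiency bound. Their Theorem~1 shows that it is a local minimax lower bound for any convex symmetric $\F$, even if the behavioral policy is known. Their Theorems~2 and~3 attain this bound without knowledge of the policy. These theorems require $\F$ to be a ball in a reproducing kernel Hilbert space (RKHS), the noise to be sub-Gaussian, and the sample size $n$ to exceed an effective dimension by a factor of order $\log^3 n$. The authors ask how far the upper bound extends. For homoskedastic noise, they conjecture that the minimax linear estimator attains it over every Donsker class. This paper determines exactly when the bound can be attained.

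\subsection{Two illustrative examples}

Consider first a bandit with arms $j=1,2,\ldots$ and mean rewards in $[-1,1]$. Let the behavioral and target policies be proportional to $j^{-6}$ and $j^{-3}$. The class is Donsker under both policies, and the lower bound on the mean-squared error is $O(n^{-4/5})$. Yet the minimax linear estimator has mean-squared error at least of order $n^{-2/3}$.

Consider next the bounded Lipschitz functions on the unit square. This class is not Donsker even under the uniform distribution. Yet the minimax linear estimator attains the lower bound within a single constant, for every sampling distribution, every known functional and every sample size. No logarithm is lost.

The two classes differ in how much pure noise they can fit. On $N$ points, the first interpolates arbitrary signs of height one, which form a vector of norm $\sqrt N$. On a grid of $N$ points, the second interpolates signs only at height $N^{-1/2}$, so the norm stays bounded. We show that this distinction is the deciding one in general.

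\subsection{Our contributions}

\begin{itemize}
\item We introduce a \emph{fitting radius} $\Gamma$, and prove that its finiteness is necessary for any estimator, linear or not, to attain the lower bound at all instances without knowing the sampling distribution (Theorem~\ref{thm:lower}).
\item We extend the upper bound of~\cite{MDWB} from RKHS balls to all bounded convex symmetric classes (Theorem~\ref{thm:upper}). The result has no burn-in, and its mean-squared error bounds need no tail condition. The pre-factor is of order $1+\Gamma_n^2$, where $\Gamma_n\le\Gamma$ depends on the instance. The two theorems together give a necessary and sufficient condition (Corollary~\ref{cor:iff}).
\item We settle the conjecture under both readings of the Donsker property, remove the logarithmic factors from the RKHS theory, and find the exact threshold for H\"older classes (Corollaries~\ref{cor:donsker}--\ref{cor:holder}).
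\end{itemize}

The main new tool is Lemma~\ref{lem:key}. Suppose that a member of $\F$ is chosen after seeing a sample and is small on that sample. The lemma shows that its \emph{expectation} is small in the population norm. This replaces the uniform comparison of empirical and population norms, which in general costs logarithms.

\paragraph{Notation:} We write $\|\cdot\|_P$ for the $L^2(P)$-norm and $\|\cdot\|_2$ for the Euclidean norm. For points $z=(z_1,\ldots,z_N)$, we set $f(z)=(f(z_i))_{i\le N}$. Products of vectors are coordinatewise. The $\eps_i$ are i.i.d.\ uniform signs, independent of everything else. Unless stated otherwise, $c$ and $C$ are positive universal constants.

\subsection{Related work}

\paragraph{Minimax linear estimation:} The estimator we analyze, and its duality with a modulus of continuity, go back to Donoho~\cite{Don}; see also~\cite{PW}. Armstrong and Koles\'ar~\cite{AK} apply it to treatment effects conditionally on the design. Hirshberg and Wager~\cite{HW} and Kong~\cite{Kong} prove efficiency of augmented and plain versions under Donsker conditions. They assume a square-integrable Riesz representer, and so work in the $\sqrt n$-regime. Kernel versions appear in~\cite{HMZ}, and in a Sobolev model with weak overlap in~\cite{Shi}. A common technique is to compare the optimal weights with population weights evaluated on the sample. This requires a multiplier empirical process to be bounded, a condition stronger than $\Gamma<\infty$.

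\paragraph{The cost of an unknown policy:} Robins et al.~\cite{RTLV} prove lower bounds for H\"older classes by perturbing the policy and the regression function together. Ma et al.~\cite{MZJW} study a competitive ratio for multi-armed bandits, and show that it is linear in the number of target arms up to a logarithm. Our lower bound extends these ideas to an arbitrary class, using the moment-matching method of~\cite{CL,WY}. The borderline role of Lipschitz functions in two dimensions is visible, under strict overlap and regular densities, in the matching bias computed by Abadie and Imbens~\cite{AI}.

\paragraph{Complexity measures:} The fitting radius is a weighted relative of offset Rademacher complexity~\cite{LRS}. Fat-shattering appears in off-policy lower bounds with a known policy in~\cite{MWB}. The connection between universal Donsker classes and type~2, used in Corollary~\ref{cor:donsker}, is classical~\cite{Zinn,GZ}.

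\section{Problem set-up and preview}

\subsection{Problem set-up}

We observe $n$ i.i.d.\ pairs $(Z_i,Y_i)$. Here $Z_i=(X_i,A_i)$ is a state-action pair in a product $\mathbb U$ of standard Borel spaces. Its law $P=\xi^*\cdot\pi$ is formed from an unknown state distribution $\xi^*$ and an unknown behavioral policy $\pi$. We assume that
\[
\E[Y_i\mid Z_i]=\mu^*(Z_i),\qquad \operatorname{var}(Y_i\mid Z_i)\le\sigma^2(Z_i),\qquad \mu^*\in\F .
\]
The function $\sigma$ is given and takes values in $[\slo,\shi]\subset(0,\infty)$. A constant $\sigma$ gives the setting of Theorem~2 in~\cite{MDWB}. Estimated variance functions are discussed after Theorem~\ref{thm:upper}.

Throughout, $\F$ is a convex, symmetric and uniformly bounded class of measurable functions. For measurability, we assume that each member is a pointwise limit of a sequence from a countable subclass $\F_0$. Put $b=\sup_{f\in\F}\|f/\sigma\|_\infty$.

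Given a known kernel of signed measures $\omega(\cdot\mid x)$ with total variation at most one, define
\[
\ell_x f=\int f(x,a)\,d\omega(a\mid x),\qquad L_\nu f=\int \ell_x f\,d\nu(x).
\]
When $\nu$ is a known distribution, we call $L_\nu$ a \emph{known functional}. The one-point functionals of~\cite{MDWB} are the case $\nu=\delta_{x_0}$. Up to scaling, every finite signed measure on $\mathbb U$ defines a known functional. We also consider the \emph{averaged functional} $\tau^*=L_{\xi^*}\mu^*$. No relation between $\omega$ and $\pi$ is assumed.

\subsection{The benchmark and the fitting radius}

For a finite signed measure $L$, define
\[
\Omega_L(r)=\sup\{Lf: f\in\F,\ \|f/\sigma\|_P\le r\},\qquad
V_n(L)=\sqrt n\;\Omega_L\big(\tfrac1{2\sqrt n}\big).
\]
The modulus $\Omega_L(r)$ is a seminorm in $L$, and convexity gives
\begin{equation}\label{eq:scale}
\Omega_L(ar)\le a\,\Omega_L(r)\qquad\text{for }a\ge1 .
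\end{equation}
In particular, $V_n(L)$ is non-decreasing in $n$. It is positive unless $L$ vanishes on $\F$.

Let $V_{\xi^*}^2=\operatorname{var}(\ell_X\mu^*)$. Theorem~1 of~\cite{MDWB} concerns local minimax risks around any $\mu^*\in\frac12\F$, with Gaussian noise of variance $\sigma^2$. It gives the lower bounds
\begin{equation}\label{eq:bench}
\frac cn\,V_n^2(L_{\delta_{x_0}})\qquad\text{and}\qquad
\frac cn\big\{V_{\xi^*}^2+V_n^2(L_{\xi^*})\big\}
\end{equation}
for the one-point and averaged functionals. The first requires $n\ge16$, and the second requires $n$ to be at least $16$ times the kurtosis of $\ell_X\mu^*$. We use these bounds only as benchmarks.

\begin{definition}
Let $Z_1,\ldots,Z_m$ be i.i.d.\ from $P$. A function $g\in L^2(P)$ is \emph{$m$-fitted} if
\begin{equation}\label{eq:fit}
\E\inf_{f\in\F}\sum_{i=1}^m\Big(\frac{f(Z_i)}{\sigma(Z_i)}-\eps_i g(Z_i)\Big)^2\le\frac m2\|g\|_P^2 .
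\end{equation}
Let $\gamma_m(P)$ be the supremum of $\sqrt m\,\|g\|_P$ over all $m$-fitted $g$. The instance-dependent and global \emph{fitting radii} are given by
\[
\Gamma_n^2=\max_{m\le n}\frac mn\,\gamma_m^2(P)\qquad\text{and}\qquad \Gamma=\sup_{m,P}\gamma_m(P).
\]
\end{definition}

Condition~\eqref{eq:fit} says that least squares over $\F$ explains half of the variance of a pure noise vector. The radii do not depend on the functional, and $\Gamma_n\le\Gamma$. In brief, our results say that ignorance of the policy inflates the noise variance by a factor of order at most $1+\Gamma_n^2$, and that the worst-case inflation is bounded only when $\Gamma<\infty$.

\section{Main results and their consequences}

\subsection{Lower bounds for an unknown policy}

Define the \emph{competitive ratio} $\CR$ as the infimum of all $K$ with the following property. For each $n\ge4$ and each known functional $L$, there is an estimator $\wh\tau$ such that
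\begin{equation}\label{eq:ratio}
\E(\wh\tau-L\mu^*)^2\le K\,V_n^2(L)/n\qquad\text{for all $P$ and all $\mu^*\in\tfrac12\F$},
\end{equation}
under Gaussian noise of variance $\sigma^2$. The right-hand side depends on $P$, but the estimator may not.

The bound is stated in terms of a stricter form of noise fitting. Let $U$ be the supremum of $\|u\|_2$ over all $N$, all $z\in\mathbb U^N$ and all $u\in\R^N$ such that
\begin{equation}\label{eq:U}
\E\inf_{f\in\F}\|(f/\sigma)(z)-\eps u\|_2^2\le1 .
\end{equation}
Repeated points are allowed. Taking $f=0$ shows that $U\ge1$.

\begin{theorem}\label{thm:lower}
(a) We always have $\Gamma\le256\,U^2$.

\noindent(b) There is a number $U_0$, depending only on $b$, such that
\[
\CR\ge c\,\frac{U^2}{\log^2U}\qquad\text{whenever }U_0\le U<\infty .
\]
If $U=\infty$, and in particular if $\Gamma=\infty$, then $\CR=\infty$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-lower}.

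\medskip
The obstruction comes from not knowing $P$. An estimator that may depend on $P$ satisfies~\eqref{eq:ratio} with $K=4(1+b^2)$ for every class, as we note after Lemma~\ref{lem:dual}.

\subsection{Achieving the benchmark for general classes}

Given a functional $L$ and an integer $k\ge1$, the minimax linear estimator is $\wh\tau_k(L)=\sum_i\wh w_iY_i$, where
\begin{equation}\label{eq:est}
\wh w=\arg\min_{w\in\R^n}\Big\{\sup_{f\in\F}\Big|Lf-\sum_{i=1}^nw_if(Z_i)\Big|^2+k\sum_{i=1}^nw_i^2\sigma^2(Z_i)\Big\}.
\end{equation}
For the averaged functional, we apply it to $\wh L=\frac1n\sum_i\ell_{X_i}$. There is no sample splitting, and the policy is not used. Define
\[
r_n^2=\frac{1+\Gamma_n^2}{n}\qquad\text{and}\qquad
\HH_n^2=\E\,\Omega^2_{\wh L-L_{\xi^*}}(n^{-1/2}).
\]
The local empirical process term $\HH_n$ generalizes the higher-order term in~\cite{MDWB}.

\begin{theorem}\label{thm:upper}
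The following hold for every $P$, every $\mu^*\in\F$ and every $n\ge4$.
\begin{enumerate}
\item[(a)] For any known functional $L$,
\[
\E\big(\wh\tau_1(L)-L\mu^*\big)^2\le C\,\Omega_L^2(r_n)\le 4C\,(1+\Gamma_n^2)\,\frac{V_n^2(L)}n .
\]
\item[(b)] For the averaged functional,
\[
\E\big(\wh\tau_1(\wh L)-\tau^*\big)^2\le\frac{2V_{\xi^*}^2}n+C(1+\Gamma_n^2)\Big\{\frac{V_n^2(L_{\xi^*})}n+\HH_n^2\Big\}.
\]
\item[(c)] Suppose that, given $Z$, the noise is sub-Gaussian with parameter $\sigma(Z)$. Let $\delta\in(0,1)$ and $k=\lceil\log(3/\delta)\rceil$, and assume that $m=\lfloor n/(2k)\rfloor\ge1$. For any known functional $L$, with probability at least $1-\delta$,
\[
|\wh\tau_k(L)-L\mu^*|\le C\,\Omega_L(r_m)\le 4C\,V_n(L)\sqrt{\frac{(1+\Gamma_m^2)k}{n}} .
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-upper}.

\paragraph{Estimated variances:} Suppose that~\eqref{eq:est} is solved with a function $\wh\sigma^2$ computed from independent data. On the event that $\wh\sigma^2/\sigma^2\in[\frac12,2]$ at the sample points, the resulting weights minimize the original objective within a factor of four. The proof uses only the value of this objective, so the bounds hold on that event with larger constants. This is the event supplied by the first two stages of the heteroskedastic procedure in~\cite{MDWB}.

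\paragraph{A characterization:} Let $\CR_{\rm lin}$ be the smallest $K$ for which $\wh\tau_1(L)$ satisfies~\eqref{eq:ratio} for all $n\ge4$ and all $L$. Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}(a) immediately give the following.

\begin{corollary}\label{cor:iff}
The conditions $\CR<\infty$, $\CR_{\rm lin}<\infty$, $\Gamma<\infty$ and $U<\infty$ are equivalent. When $U_0\le U<\infty$,
\[
c\,\frac{U^2}{\log^2U}\le\CR\le\CR_{\rm lin}\le C(1+\Gamma^2)\le C'U^4 .
\]
\end{corollary}

Thus, if any procedure is instance-optimal without knowing $P$, then so is the minimax linear estimator. The factor $1+\Gamma^2$ cannot be improved in general beyond logarithms. Indeed, for a bandit with $J$ arms, means in $[-1,1]$ and $\sigma=1$, we have $U\ge\sqrt J$, while $\Gamma\le4\sqrt J$ by Corollary~\ref{cor:donsker}(a) below.

\subsection{Consequences for some concrete examples}

The three corollaries in this section are proved in Appendix~\ref{app:examples}.

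\subsubsection{Donsker classes}

For $\eta\in(0,\infty]$, let
\[
T^2(\eta)=\sup_{N,\ z\in\mathbb U^N,\ \|a\|_2\le1}\ \E\sup\Big\{\Big|\sum_i\eps_ia_if(z_i)\Big|^2: f\in\F,\ \max_i|f(z_i)|\le\eta\Big\}.
\]
Then $T=T(\infty)$ is the type~2 constant of the point evaluations. A class is \emph{universal Donsker} if it is Donsker under every probability measure.

\begin{corollary}\label{cor:donsker}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\Gamma\le4T/\slo$ and $\HH_n^2\le4T^2/n$. If $\F$ is universal Donsker, then $T<\infty$.
\item[(b)] Suppose that $T<\infty$ and $T(\eta)\to0$ as $\eta\to0$. Suppose also that $\mathbb U$ is a compact metric space, $\F$ is equicontinuous, and $P$ has full support. Then $\Gamma_n\to0$ and $n\HH_n^2\to0$.
\item[(c)] There is a fixed homoskedastic instance, with $\F$ Donsker under both the sampling and target distributions, for which
\[
V_n^2(L)/n\le Cn^{-4/5}\qquad\text{and}\qquad\E(\wh\tau_1(L)-L\mu^*)^2\ge c\,n^{-2/3}.
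\]
\end{enumerate}
\end{corollary}

Part~(a) proves the conjecture of~\cite{MDWB} for universal Donsker classes, with a pre-factor depending on $T/\slo$. Since $V_n$ is non-decreasing, the remainder does not affect the rate unless the functional vanishes on $\F$. With the same exception, part~(b) shows that the benchmarks~\eqref{eq:bench} are attained with a \emph{universal} constant for all large $n$. By Dudley's entropy bound, the conditions on $T$ hold whenever the uniform entropy integral is finite. Full support does not imply overlap; for instance, it permits a deterministic target policy on a continuum of actions. Part~(c) disproves the conjecture when the Donsker property refers only to the distributions at hand.

\subsubsection{Kernel classes}

Let $\F$ be the ball of radius $R$ in a separable RKHS $\mathbb H$ whose kernel is bounded by $\kappa^2$. We use the effective dimension of~\cite{MDWB} in its variational form,
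\[
D(\rho)=\sup_{z}\ \sup_{0\ne f\in\mathbb H}\frac{f^2(z)}{\|f\|_P^2+\rho\|f\|_{\mathbb H}^2},\qquad\text{at the scale }\rho_n=\frac{\shi^2}{R^2n}.
\]

\begin{corollary}\label{cor:rkhs}
With $S=\kappa R/\slo$, we have for all $n$
\[
\Gamma_n^2\le C\min\Big\{S^2,\ (1+S^2)\frac{\shi^2}{\slo^2}\frac{D(\rho_n)}n\Big\}
\qquad\text{and}\qquad
\HH_n^2\le\frac{2\shi^2D(\rho_n)}{n^2}\le\frac{2\kappa^2R^2}n .
\]
\end{corollary}

Here $\wh\tau_1$ is the plug-in estimate from weighted kernel ridge regression, with the regularization used in~\cite{MDWB}. A universal pre-factor is obtained once $n/D(\rho_n)$ exceeds a constant, whereas~\cite{MDWB} requires this ratio to grow as $\log^3n$. Our constant depends polynomially on $S$ and their condition only logarithmically, so theirs can be milder when $S$ is very large. With no condition on the effective dimension, Corollary~3 of~\cite{MDWB} loses a factor $\log n$ in the error. The first term in the minimum removes this loss.

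\subsubsection{H\"older classes}

Let $\mathbb U$ be a finite disjoint union of copies of $[0,1]^d$, which covers both discrete and continuous actions. Fix $s>0$ and put $p=\lceil s\rceil-1$. Let $\F$ consist of the functions whose derivatives of order at most $p$ are bounded by one on each copy, and whose derivatives of order $p$ are $(s-p)$-H\"older with constant one.

\begin{corollary}\label{cor:holder}
For every $P$, we have $\Gamma_n\le C_1n^{(1/2-s/d)_+}$, where $C_1$ depends only on $s$, $d$, $\slo$ and the number of copies. Moreover, $\CR<\infty$ if and only if $s\ge d/2$.
\end{corollary}

At $s=d/2$, the class has $L^2$-entropy of order $\eta^{-2}$ at scale $\eta$ under the uniform distribution. By Sudakov's minoration it is not Donsker~\cite{LT}. Nevertheless, Theorem~\ref{thm:upper}(a) matches the benchmark up to a constant. For $s<d/2$, the theorem gives mean-squared error $O(\Omega_L^2(n^{-s/d}))$ under every design.

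\section{Proofs}

Dividing $Y$ and the members of $\F$ by $\sigma$, and replacing $L$ by $f\mapsto L(\sigma f)$, leaves the estimator, the moduli and the radii unchanged. In this section and in Appendix~\ref{app:tech}, we therefore take $\sigma\equiv1$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We need two auxiliary results, both proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:config}
If $0\le\gamma<\gamma_m(P)$, then there are $z\in\mathbb U^m$, $t\in\R^m$ and functions $f_\eps\in\F$, indexed by $\eps\in\{\pm1\}^m$, such that
\[
\|t\|_2^2\ge\gamma^2/3\qquad\text{and}\qquad\E\|f_\eps(z)-\eps t\|_2^2\le\tfrac34\|t\|_2^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
For each integer $q\ge2$, there is a signed measure $\psi$ on $[q^{-2},1]$ with total variation one and total mass at least $1/9$, such that the numbers $\psi_k=\int e^{-\lambda}\frac{\lambda^k}{k!}\,d\psi(\lambda)$ satisfy $\sum_{k\ge1}k|\psi_k|\le e^42^{-q}$.
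\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}

Take $\gamma<\gamma_m(P)$ and apply Lemma~\ref{lem:config}. It suffices to show that $U^2\ge\|t\|_2/128$. Since $U\ge1$, we may assume that $\|t\|_2\ge1$. Replacing $f_\eps$ by $(f_\eps-f_{-\eps})/2$ does not increase the error, so we may also assume that $\E f_\eps=0$.

Expand $f_\eps(z_i)=\sum_{B\ne\emptyset}c_{i,B}\prod_{j\in B}\eps_j$ in the Walsh basis, and put $u_i=c_{i,\{i\}}$. Parseval's identity gives
\[
\|u-t\|_2^2+\sum_i\sum_{B\ne\{i\}}c_{i,B}^2\le\tfrac34\|t\|_2^2 .
\]
In particular, $\|u\|_2\ge\|t\|_2/8$.

For $I\subseteq[m]$, the function $\E[f_\eps\mid\eps_I]$ belongs to $\F$. It fits $(\eps_iu_i)_{i\in I}$ with expected squared error
\[
e(I)=\sum_{i\in I}\ \sum_{B\subseteq I,\ B\ne\{i\}}c_{i,B}^2 .
\]
Include each index in $I$ independently with probability $1/\|t\|_2$. Each term of $e(I)$ requires at least two indices to be included, so $\E e(I)\le1$. Also, $\E\|u_I\|_2^2\ge\|t\|_2/64$. Hence some $I$ satisfies
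\[
\frac{\|u_I\|_2^2}{1+e(I)}\ge\frac{\|t\|_2}{128}.
\]
Dividing $u_I$ and the fitting functions by $\sqrt{1+e(I)}$ gives a configuration that satisfies~\eqref{eq:U}. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}

Take a configuration satisfying~\eqref{eq:U}, choose near-minimizers, and scale by $1/100$. This gives $z\in\mathbb U^N$, $u\in\R^N$ and $f_\eps\in\frac12\F$ with
\[
\E\|f_\eps(z)-\eps u\|_2^2\le\alpha^2,\qquad\text{where }\alpha=1/50 .
\]
The norm $W=\|u\|_2$ can be taken to be at least $U/200$, or arbitrarily large if $U=\infty$. Suppose that $K$ has the property~\eqref{eq:ratio}. We show that $K\ge cW^2/\log^2W$ once $W$ is large in terms of $b$. Since $W\le\alpha+b\sqrt N$, we then have $N\ge W^2/(4b^2)$.

\paragraph{Construction of problem instances:}
Let $q=\lceil4\log_2W\rceil$, and take $\psi$ from Lemma~\ref{lem:moment}. Draw $\lambda_1,\ldots,\lambda_N$ i.i.d.\ from $|\psi|$, and set $\zeta_i=\frac{d\psi}{d|\psi|}(\lambda_i)\in\{\pm1\}$. Then $\E\zeta_i\ge1/9$.

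If $\theta$ is an independent uniform sign vector, then $\theta\zeta$ is uniform. Hence some fixed $\theta$ satisfies $\E\|f_{\theta\zeta}(z)-\theta\zeta u\|_2^2\le\alpha^2$. Rename $\theta u$ as $u$ and write $f^\zeta=f_{\theta\zeta}$, so that
\begin{equation}\label{eq:approx}
\E\|f^\zeta(z)-\zeta u\|_2^2\le\alpha^2 .
\end{equation}
With $\bar\lambda=\E\lambda_1\ge q^{-2}$, define
\[
Lf=\frac1W\sum_iu_if(z_i),\qquad
P_\lambda=\frac{\sum_i\lambda_i\delta_{z_i}}{\sum_i\lambda_i},\qquad
n=\lfloor N\bar\lambda/2\rfloor .
\]
The normalization of $L$ is immaterial in~\eqref{eq:ratio}. For large $W$, we have $n\ge\max\{4,N\bar\lambda/4\}$. For $\iota\in\{\pm1\}$, the prior with index $\iota$ is the law of the instance $(P_\lambda,\iota f^\zeta)$.

Since $(Lf)^2\le\|f(z)\|_2^2\le q^2(\sum_i\lambda_i)\|f\|_{P_\lambda}^2$, the benchmark has prior mean
\begin{equation}\label{eq:priorbench}
\E\,V_n^2(L)/n\le q^2N\bar\lambda/n\le4q^2 .
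\end{equation}
The variable $\vartheta=\sum_iu_i^2\zeta_i/W$ satisfies $|\vartheta|\le W$ and $\E\vartheta\ge W/9$. By~\eqref{eq:approx}, we also have $\E|Lf^\zeta-\vartheta|\le\alpha$.

\paragraph{Distance between the mixtures:}
Consider the following Poisson experiment. Given $\lambda$, draw independent counts $M_i\sim\mathrm{Poi}(\lambda_i)$, and observe $M_i$ independent $\mathcal N(\iota f^\zeta(z_i),1)$ variables for each $i$. Let $Q_\iota$ be the marginal law of these data. Let $\widetilde Q_\iota$ be the corresponding law when the means are replaced by $\iota\zeta_iu_i$. Convexity of the KL divergence, the bound $\lambda_i\le1$ and~\eqref{eq:approx} give $D_{\rm KL}(Q_\iota\|\widetilde Q_\iota)\le\alpha^2/2$. By Pinsker's inequality, $d_{\rm TV}(Q_\iota,\widetilde Q_\iota)\le\alpha/2$.

Each $\widetilde Q_\iota$ is a product over $i$. Fix $i$ and a count $k$, and let $\phi_\pm$ be the density of $k$ independent $\mathcal N(\pm u_i,1)$ variables. On $\{M_i=k\}$, the $i$th factors have densities $a_+\phi_\pm+a_-\phi_\mp$, where $a_\pm=\Prob(M_i=k,\zeta_i=\pm1)$. Here $a_+-a_-=\psi_k$ and $a_++a_-\ge|\psi_k|$.

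Write $H^2(\phi,\phi')=\int(\sqrt\phi-\sqrt{\phi'})^2$, and recall that $H^2\le\int\frac{(\phi-\phi')^2}{\phi+\phi'}\le2H^2$. The contribution of the count $k$ to the squared Hellinger distance between the $i$th factors is at most
\[
\frac{\psi_k^2}{a_++a_-}\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}
\le4|\psi_k|\big(1-e^{-ku_i^2/2}\big)\le2k|\psi_k|u_i^2 .
\]
Since $H^2$ is subadditive over products, $H^2(\widetilde Q_+,\widetilde Q_-)\le2e^42^{-q}W^2\le(11/W)^2$. Using $d_{\rm TV}\le H$, we conclude that
\begin{equation}\label{eq:tv}
d_{\rm TV}(Q_+,Q_-)\le\alpha+11/W .
\end{equation}

\paragraph{Completing the argument:}
The total count $M=\sum_iM_i$ has mean $N\bar\lambda$ and variance at most $2N\bar\lambda$. Chebyshev's inequality gives $\Prob(M<n)\le8q^2/N$.

Let $\wh\tau$ satisfy~\eqref{eq:ratio} for our $n$ and $L$. If $M\ge n$, put the observations in random order, apply $\wh\tau$ to the first $n$, and project the result onto $[-W,W]$. If $M<n$, output zero. Call this statistic $\widetilde\tau$. Given $\lambda$ and $M\ge n$, the $n$ observations are i.i.d.\ from the instance $(P_\lambda,\iota f^\zeta)$. Thus~\eqref{eq:ratio} and~\eqref{eq:priorbench} give
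\[
\E_\iota|\widetilde\tau-\iota\vartheta|\le2q\sqrt K+\alpha+8Wq^2/N .
\]
On the other hand, $\E_+\widetilde\tau-\E_-\widetilde\tau\le2W\,d_{\rm TV}(Q_+,Q_-)$. Together with~\eqref{eq:tv}, these bounds yield
\[
\frac W9\le2q\sqrt K+\alpha+\frac{32b^2q^2}W+\frac W{50}+11 .
\]
For $W$ large in terms of $b$, it follows that $\sqrt K\ge W/(40q)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

\subsubsection{Set-up for auxiliary results}

The first lemma is the classical duality~\cite{Don}. We include a proof in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:dual}
Let $\mathcal A$ be a linear map from $\operatorname{span}\F$ to a Hilbert space, and let $r>0$. There is a vector $w$ such that
\[
\sup_{f\in\F}|Lf-\langle w,\mathcal Af\rangle|+r\|w\|\le\sup\{Lf:f\in\F,\ \|\mathcal Af\|\le r\}.
\]
\end{lemma}

For example, take the embedding into $L^2(P)$ and $r=n^{-1/2}$. The estimator $\frac1n\sum_iw(Z_i)Y_i$ has variance at most $(1+b^2)\|w\|_P^2/n$. Its risk is thus at most $(1+b^2)\Omega_L^2(n^{-1/2})$, which proves the remark after Theorem~\ref{thm:lower}.

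A \emph{rule of order $n$} is a random function $\wh f=\sum_{j\le J}a_j(Z_1,\ldots,Z_n)f_j$. Here $f_1,\ldots,f_J\in\F$ are fixed, and the coefficients are measurable with $\sum_j|a_j|\le1$. A rule and all its conditional expectations take values in $\F$. Put
\[
G_n=n\Gamma_n^2=\max_{m\le n}m\gamma_m^2(P),
\]
which is non-decreasing in $n$.

\begin{lemma}\label{lem:key}
Every rule $\wh f$ of order $n$ satisfies
\[
\|\E\wh f\|_P^2\le6\,\E\Big[\frac1n\sum_{i=1}^n\wh f^{\,2}(Z_i)\Big]+2^{14}\frac{G_n}{n^2}.
\]
\end{lemma}
\noindent We prove this lemma in Section~\ref{sec:pf-key}.

\subsubsection{Main argument}

For $I\subseteq[n]$, define the empirical modulus
\[
\wh\Omega_I(L)=\sup\{Lf:f\in\F,\ \|f(Z_I)\|_2\le1\}
=\sup_{f\in\F_0}\frac{|Lf|}{\max\{1,\|f(Z_I)\|_2\}} .
\]
It is a seminorm in $L$, and it is non-increasing in $I$.

Let $|I|=m$. Restrict the last supremum to the first $J$ members of $\F_0$. It then equals $L\wh f$ for a rule $\wh f$ of order $m$ with $\|\wh f(Z_I)\|_2\le1$. Lemma~\ref{lem:key} gives $\|\E\wh f\|_P\le128r_m$. Since $\E L\wh f=L(\E\wh f)$, letting $J\to\infty$ and using~\eqref{eq:scale} shows that
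\begin{equation}\label{eq:first}
\E\,\wh\Omega_I(L)\le128\,\Omega_L(r_m).
\end{equation}

Now suppose that $|I|\ge\max\{2,n/3\}$. Split $I$ into two sets $I'$ and $I''$, each of size at least $n/9$. Then $\wh\Omega_I^2\le\wh\Omega_{I'}\wh\Omega_{I''}$, and the two factors are independent. Moreover, $r_m^2=1/m+G_m/m^2\le(n/m)^2r_n^2$ for $m\le n$. Hence~\eqref{eq:first} and~\eqref{eq:scale} give
\begin{equation}\label{eq:second}
\E\,\wh\Omega_I^2(L)\le C\,\Omega_L^2(r_n).
\end{equation}

\paragraph{Proof of part (a):}
Given $Z_1,\ldots,Z_n$, the mean-squared error of $\wh\tau_1(L)$ is at most the minimum in~\eqref{eq:est}. Lemma~\ref{lem:dual}, with $\mathcal Af=f(Z_{[n]})$ and $r=1$, shows that
\begin{equation}\label{eq:cond}
\E\big[(\wh\tau_1(L)-L\mu^*)^2\mid Z_1,\ldots,Z_n\big]\le\wh\Omega_{[n]}^2(L).
\end{equation}
The claim follows from~\eqref{eq:second} and~\eqref{eq:scale}.

\paragraph{Proof of part (b):}
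Write $L=L_{\xi^*}$. We have $\E((\wh L-L)\mu^*)^2=V_{\xi^*}^2/n$. The bound~\eqref{eq:cond} also applies to $\wh L$, which is a function of the design. It remains to bound $\E\,\wh\Omega_{[n]}^2(\wh L)$.

Split $[n]$ into sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\wh L_j$ be the average of $\ell_{X_i}$ over $I_j$. By convexity and monotonicity,
\[
\wh\Omega_{[n]}^2(\wh L)\le\frac{|I_1|}n\,\wh\Omega_{I_2}^2(\wh L_1)+\frac{|I_2|}n\,\wh\Omega_{I_1}^2(\wh L_2).
\]
Applying~\eqref{eq:second} conditionally on $Z_{I_1}$, and then~\eqref{eq:scale}, gives
\[
\E\,\wh\Omega_{I_2}^2(\wh L_1)\le2C(1+\Gamma_n^2)\big\{\Omega_L^2(n^{-1/2})+\E\,\Omega_{\wh L_1-L}^2(n^{-1/2})\big\}.
\]
The first term in braces is at most $4V_n^2(L)/n$. Since $\frac{|I_1|}n(\wh L_1-L)=\E[\wh L-L\mid Z_{I_1}]$, Jensen's inequality bounds the second by $9\HH_n^2$. The same argument applies with $I_1$ and $I_2$ exchanged.

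\paragraph{Proof of part (c):}
Let $v=\sup\{Lf:f\in\F,\ \|f(Z_{[n]})\|_2^2\le k\}$. By Lemma~\ref{lem:dual}, the conditional bias $B$ of $\wh\tau_k(L)$ satisfies $B^2+k\|\wh w\|_2^2\le v^2$. With probability at least $1-2e^{-k}$, the noise term is at most $\sqrt{2k}\,\|\wh w\|_2$ in absolute value. The error is then at most $\sqrt3\,v$.

Take $2k$ disjoint blocks of size $m$. Any $f$ that is feasible for $v$ has $\|f(Z_I)\|_2\le1$ on at least $k$ blocks $I$. So if $v>x$, then at least $k$ of the independent variables $\wh\Omega_I(L)$ exceed $x$. For $x=512e\,\Omega_L(r_m)$, the bound~\eqref{eq:first} and Markov's inequality give
\[
\Prob(v>x)\le\binom{2k}k(4e)^{-k}\le e^{-k}.
\]
This proves the first inequality. The second follows from $m\ge n/(4k)$ and~\eqref{eq:scale}. \qed

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{sec:pf-key}

Write $\bar f=\E\wh f$ and $\Delta=\E[\frac1n\sum_i\wh f^{\,2}(Z_i)]$. Averaging the rule over permutations of the sample preserves $\bar f$ and does not increase $\Delta$. We may therefore assume that the rule is symmetric.

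For $I\subseteq[n]$, let
\[
h_I=\E[\wh f\mid Z_I]\qquad\text{and}\qquad v_{|I|}=\E\|h_I-\bar f\|_P^2 .
\]
By Jensen's inequality, $v_j$ is non-decreasing in $j$. Jensen's inequality and independence also give, respectively,
\begin{equation}\label{eq:inout}
\E\,h_I^2(Z_i)\le\Delta\quad(i\in I),\qquad\qquad
\E(h_I-\bar f)^2(Z_i)=v_{|I|}\quad(i\notin I).
\end{equation}

We prove by induction over powers of two that every rule of order $n$ satisfies
\begin{equation}\label{eq:ind}
\|\bar f\|_P^2\le6\Delta+2^{12}G_n/n^2 .
\end{equation}
For general $n$, the lemma then follows by applying~\eqref{eq:ind} to $h_{[n']}$, where $n'$ is the power of two in $(n/2,n]$.

Since $\pm\bar f\in\F$, the function $\bar f$ is $1$-fitted. Hence $\|\bar f\|_P^2\le\gamma_1^2(P)\le G_n$, which proves~\eqref{eq:ind} for $n\le16$. Now let $n\ge32$, and put $m=n/32$.

\paragraph{Case I: $\|\bar f\|_P^2\ge4(v_m+\Delta)$.}
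We use the rule to fit random signs. Set $I_\pm=\{i\le m:\eps_i=\pm1\}$ and
\[
f=\tfrac12(h_{I_-}-h_{I_+})\in\F .
\]
For $i\in I_+$,
\[
f(Z_i)-\tfrac12\eps_i\bar f(Z_i)=\tfrac12\big\{(h_{I_-}-\bar f)(Z_i)-h_{I_+}(Z_i)\big\}.
\]
For $i\in I_-$, the same identity holds with $I_+$ and $I_-$ exchanged and the sign of the right-hand side reversed. Conditionally on the signs, the bounds~\eqref{eq:inout} show that each of these errors has mean square at most
\[
\tfrac12(v_m+\Delta)\le\tfrac12\|\bar f/2\|_P^2 .
\]
Thus $\bar f/2$ is $m$-fitted, and
\[
\|\bar f\|_P^2\le4\gamma_m^2(P)/m\le4G_n/m^2=2^{12}G_n/n^2 .
\]

\paragraph{Case II: $\|\bar f\|_P^2<4(v_m+\Delta)$.}
Split $[n/2]$ into $16$ blocks $I_1,\ldots,I_{16}$ of size $m$. Consider the Hilbert space of square-integrable $L^2(P)$-valued random variables. The centered functions of different blocks form mutually orthogonal subspaces. The projection of $h_{[n/2]}$ onto the $j$th subspace is $h_{I_j}-\bar f$. Bessel's inequality gives
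\[
16\,v_m\le\E\|h_{[n/2]}\|_P^2 .
\]
When the first $n/2$ sample points are fixed, $\wh f$ is a rule of order $n/2$ in the remaining points, with mean $h_{[n/2]}$. Applying the induction hypothesis and averaging over the first half, we find that
\[
\E\|h_{[n/2]}\|_P^2\le6\Delta+2^{14}G_n/n^2 .
\]
Consequently, $\|\bar f\|_P^2\le4\Delta+\frac14(6\Delta+2^{14}G_n/n^2)$, which implies~\eqref{eq:ind}. \qed

\section{Discussion}

For known functionals, the modulus of continuity is attainable at all instances without knowledge of the design exactly when the class cannot fit noise of unbounded Euclidean norm. In that case the minimax linear estimator attains it. Several questions remain.

\begin{itemize}
\item Corollary~\ref{cor:iff} determines the competitive ratio up to logarithms when $\Gamma\asymp U$, but only up to a square in general.
\item For the averaged functional, we have shown that $\HH_n=O(n^{-1/2})$ when $T<\infty$. We do not know whether some estimator has a remainder of this order under the weaker condition $\Gamma<\infty$.
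\item We have taken the variance function to be given, or estimable within a constant factor. Adaptation to an arbitrary unknown variance function, another question raised in~\cite{MDWB}, is not addressed here.
\end{itemize}

\appendix

\section{Proofs of technical lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:config}}

Choose an $m$-fitted $g$ with $m\|g\|_P^2>\gamma^2$. For $z\in\mathbb U^m$, let $e(z)=\E_\eps\inf_{f\in\F}\|f(z)-\eps g(z)\|_2^2$. By~\eqref{eq:fit},
\[
\E\big[\tfrac34\|g(Z_{[m]})\|_2^2-e(Z_{[m]})\big]\ge\tfrac m4\|g\|_P^2>\gamma^2/4 .
\]
Choose $z$ at which the integrand exceeds $\gamma^2/4$, and put $t=g(z)$. Then $\|t\|_2^2>\gamma^2/3$ and $e(z)<\frac34\|t\|_2^2$. Since the last inequality is strict, near-minimizers $f_\eps$ satisfy the claim. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Consider evaluation at zero as a functional on polynomials of degree at most $q$, with the supremum norm on $[q^{-2},1]$. By the extremal property of the Chebyshev polynomial $\mathsf T_q$, its norm is
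\[
\mathsf T_q\Big(\frac{1+q^{-2}}{1-q^{-2}}\Big)\le\Big(\frac{q+1}{q-1}\Big)^q\le9 .
\]
By the Hahn--Banach and Riesz theorems, it is represented by a signed measure of total variation at most $9$. Let $\psi$ be this measure divided by its total variation. Its total mass is at least $1/9$, and its moments of orders $1,\ldots,q$ vanish. All other moments are at most one in absolute value. Expanding $e^{-\lambda}$ gives
\[
\sum_{k\ge1}k|\psi_k|\le\sum_{j>q}\frac1{j!}\sum_{k=1}^jk\binom jk=\sum_{j\ge q}\frac{2^j}{j!}\le e^42^{-q},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $v$ be the right-hand side. The convex set $\{(\mathcal Af,Lf):f\in\F\}$ is disjoint from the open convex set $\{(y,x):\|y\|<r,\ x>v\}$. By separation, there is a non-zero pair $(w,a)$ with $a\ge0$ such that
\[
aLf-\langle w,\mathcal Af\rangle\le av-r\|w\|\qquad\text{for all }f\in\F .
\]
If $a=0$, then taking $f=0$ forces $w=0$. So $a>0$. Dividing by $a$ and using the symmetry of $\F$ proves the claim. \qed

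\section{Proofs for the examples}\label{app:examples}

\subsection{Proof of Corollary~\ref{cor:donsker}}

\paragraph{Part (a):}
Let $g$ be $m$-fitted, and put $\gamma=\sqrt m\|g\|_P$. Define
\[
\Xi(f)=\sum_{i\le m}\eps_ig(Z_i)\frac{f(Z_i)}{\sigma(Z_i)}\qquad\text{and}\qquad M=\sup_{f\in\F}\Xi(f).
\]
By the definition of $T$, we have $\E M^2\le T^2\gamma^2/\slo^2$. Expanding the square in~\eqref{eq:fit} gives
\begin{equation}\label{eq:offset}
\frac{\gamma^2}2\le\E\sup_{f\in\F}\Big\{2\Xi(f)-\sum_{i\le m}\frac{f^2(Z_i)}{\sigma^2(Z_i)}\Big\}\le2\E M .
\end{equation}
Hence $\gamma\le4T/\slo$.

To bound $\HH_n$, draw $A_i'$ from the normalized measure $|\omega|(\cdot\mid X_i)$, or arbitrarily if this measure is zero. Then $\ell_{X_i}f=\E[\chi_if(X_i,A_i')\mid X_i]$ for a variable $\chi_i\in[-1,1]$ that does not depend on $f$. Jensen's inequality and symmetrization give
\begin{equation}\label{eq:H}
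\HH_n^2\le\frac{4T^2(\eta_n)}n\le\frac{4T^2}{n}
\end{equation}
for any positive $\eta_n\ge\sup\{\|f\|_\infty:f\in\F,\ \|f/\sigma\|_P\le n^{-1/2}\}$.

Finally, suppose that $T=\infty$. Gaussian averages dominate Rademacher averages up to a constant. So there are finite configurations $z^k$ and unit vectors $a^k$ such that
\[
\E\sup_{f\in\F}\Big|\sum_ig_{k,i}a_i^kf(z_i^k)\Big|^2\ge4^k\qquad(k\ge1),
\]
where the $g_{k,i}$ are independent standard Gaussians. Let $Q=\sum_k2^{-k}\sum_i(a_i^k)^2\delta_{z_i^k}$. The process $\mathbb W(f)=\sum_k2^{-k/2}\sum_ig_{k,i}a_i^kf(z_i^k)$ is isonormal on $L^2(Q)$. By Jensen's inequality, $\E\sup_{\F_0}\mathbb W^2\ge2^k$ for every $k$.

If $\F$ were $Q$-Donsker, the $Q$-Brownian bridge would have bounded paths. The process $\mathbb W$ has the law of this bridge plus an independent standard Gaussian multiple of $\int f\,dQ$, so it would have bounded paths too. Fernique's theorem~\cite{LT} would then give $\E\sup_{\F_0}\mathbb W^2<\infty$, a contradiction.

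\paragraph{Part (b):}
Fix $\eta>0$. Cover $\mathbb U$ by finitely many non-empty open sets, on each of which every $f\in\F$ oscillates by at most $\eta$. Let $2p_0>0$ be the smallest of their probabilities. Let $E_m$ be the event that each set contains at least $p_0m$ of $Z_1,\ldots,Z_m$. Then $\Prob(E_m)\to1$.

On $E_m$, any $f$ with $\max_i|f(Z_i)|>2\eta$ has $\sum_if^2(Z_i)/\sigma^2(Z_i)\ge x_m$, where $x_m=p_0m\eta^2/\shi^2$. For such $f$, the expression in braces in~\eqref{eq:offset} is at most $2M-x_m\le M^2/x_m$. Therefore
\[
\frac{\gamma^2}2\le\frac{2T(2\eta)\gamma}{\slo}+\frac{T^2\gamma^2}{\slo^2x_m}+\frac{2T\gamma}{\slo}\sqrt{\Prob(E_m^c)} .
\]
It follows that $\limsup_m\gamma_m(P)\le4T(2\eta)/\slo$. Letting $\eta\to0$ gives $\gamma_m(P)\to0$, and hence $\Gamma_n\to0$.

By the Arzel\`a--Ascoli theorem, the uniform closure of $\F$ is compact. Since $P$ has full support, its only member with zero $L^2(P)$-norm is zero. We can thus take $\eta_n\to0$ in~\eqref{eq:H}, which gives $n\HH_n^2\to0$.

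\paragraph{Part (c):}
Take a single state, actions $j\ge1$, the class $\F=\{f:\|f\|_\infty\le1\}$, and $\sigma\equiv1$. Let $\mu^*\equiv1/2$, and let $\pi_j\propto j^{-6}$ and $\omega_j\propto j^{-3}$ be probability vectors. The Borisov--Durst theorem~\cite{Dud} states that the class of all subsets of $\mathbb N$ is Donsker for a distribution $(p_j)$ if and only if $\sum_j\sqrt{p_j}<\infty$. The Donsker property passes to closed symmetric convex hulls, so $\F$ is Donsker under both $\pi$ and $\omega$.

By the Cauchy--Schwarz inequality, for any $J$,
\[
\Omega_L(n^{-1/2})\le\sum_{j>J}\omega_j+\Big(\frac1n\sum_{j\le J}\frac{\omega_j^2}{\pi_j}\Big)^{1/2}\le C\big(J^{-2}+\sqrt{J/n}\big).
\]
The choice $J=\lceil n^{1/5}\rceil$ gives the first claim.

Let $W_j=\sum_{i:A_i=j}\wh w_i$. The worst-case bias in~\eqref{eq:est} equals $\sum_j|\omega_j-W_j|$. We must have $W_j\le\omega_j$, since otherwise multiplying the weights of arm $j$ by $\omega_j/W_j$ would reduce the objective. Also, $W_j=0$ for every unobserved arm. Hence
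\[
L\mu^*-\E\wh\tau_1(L)\ge\frac12\sum_j\omega_j(1-\pi_j)^n\ge\frac14\sum_{j\ge(2n)^{1/6}}\omega_j\ge c\,n^{-1/3},
\]
which gives the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:rkhs}}

Point evaluations have norm at most $\kappa$ on $\mathbb H$. Thus $T\le\kappa R$, and $\Gamma\le4S$ by Corollary~\ref{cor:donsker}(a).

Equip $\mathbb H$ with the squared Hilbert norm $\|f\|_P^2+\rho_n\|f\|_{\mathbb H}^2$. It is at most $2\shi^2/n$ for the functions in the definition of $\HH_n$. Each $\ell_x$ has squared dual norm at most $D(\rho_n)\le\kappa^2/\rho_n$. The variance formula for a mean of i.i.d.\ vectors in a Hilbert space gives the bounds on $\HH_n$.

For the remaining claim, equip the functions $h=f/\sigma$ with the squared Hilbert norm
\[
\|h\|_*^2=\|h\|_P^2+\frac{\|\sigma h\|_{\mathbb H}^2}{R^2n}.
\]
Point evaluations have squared dual norm at most $D'=(\shi/\slo)^2D(\rho_n)$.

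Let $m\le n$, and let $g$ be $m$-fitted with $\gamma=\sqrt m\|g\|_P>0$. By approximation from $\F_0$, there is a finitely-valued random function $\wh f\in\F/\sigma$, depending on $(Z_i,\eps_i)_{i\le m}$, with $\E\sum_i(\wh f(Z_i)-\eps_ig(Z_i))^2\le\frac34\gamma^2$. Averaging over permutations, we may take it to be symmetric in these pairs. The triangle inequality and an expansion of the square give
\[
\E\sum_i\wh f^{\,2}(Z_i)\le4\gamma^2\qquad\text{and}\qquad\E\sum_i\eps_ig(Z_i)\wh f(Z_i)\ge\gamma^2/8 .
\]

Put $l=\lceil m/2\rceil$ and $h=\E[\wh f\mid(Z_i,\eps_i)_{i\le l}]$. If $m\ge2$, average over the remaining signs and apply Lemma~\ref{lem:key} to the remaining $m-l$ points. Since $\gamma\le\Gamma\le4S$, this gives
\[
\E\|h\|_P^2\le\frac{24\gamma^2}m+\frac{2^{14}\Gamma^2}{m-l}\le\frac{CS^2}m .
\]
The final bound also holds for $m=1$, since $\|h\|_\infty\le S$. Hence $\E\|h\|_*^2\le C(1+S^2)/m$.

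The functional $\sum_{i\le l}\eps_ig(Z_i)\delta_{Z_i}$ has expected squared dual norm at most $D'\gamma^2$. By symmetry and the Cauchy--Schwarz inequality,
\[
\frac{\gamma^2}{16}\le\E\sum_{i\le l}\eps_ig(Z_i)h(Z_i)\le\gamma\sqrt{D'}\,\sqrt{C(1+S^2)/m}.
\]
Thus $m\gamma_m^2(P)\le C(1+S^2)D'$ for all $m\le n$, which is the claim. \qed

\subsection{Proof of Corollary~\ref{cor:holder}}

Constants in this proof may depend on $s$, $d$, $\slo$ and the number of cubes.

\paragraph{Upper bound on the fitting radius:}
Take $0<\gamma<\gamma_m(P)$, and apply Lemma~\ref{lem:config} to $\F/\sigma$, with fitting functions $f_\eps/\sigma$. For $y\in\mathbb U$, view $\Phi(y)=(f_\eps(y))_\eps$ as an element of $L^2(\{\pm1\}^m)$, in which $\eps_1,\ldots,\eps_m$ are orthonormal. Then
\[
\sum_i\|\Phi(z_i)/\sigma(z_i)-t_i\eps_i\|^2\le\tfrac34\|t\|_2^2 .
\]
Call $i$ \emph{good} if $t_i\ne0$ and the $i$th summand is at most $0.81\,t_i^2$. The good indices carry at least $2/27$ of $\|t\|_2^2$. Each of them has $|t_i|\le10/\slo$, since $\|\Phi\|\le1$.

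Let $E_y$ be the span of the derivatives of $\Phi$ of order at most $p$ at $y$. Its dimension is at most $k_0=\binom{p+d}d$. Taylor's theorem, applied to each $f_\eps$, gives a constant $C_0\ge1$ such that
\[
\operatorname{dist}(\Phi(y'),E_y)\le C_0\|y'-y\|_2^s\qquad\text{for $y,y'$ in the same cube.}
\]
For good $i$, put $\varrho_i=(\slo|t_i|/(20C_0))^{1/s}\le1$. Let $B_i$ be the ball of radius $\varrho_i$ around $z_i$, intersected with its cube.

If $y\in B_i$, then $\operatorname{dist}(\eps_i,E_y)\le0.9+0.05$. So the projection of $\eps_i$ onto $E_y$ has squared norm at least $1/11$. By orthonormality, these squared norms sum over $i$ to at most $k_0$. Each point therefore lies in at most $11k_0$ of the sets $B_i$. Since $B_i$ has volume at least $c\varrho_i^d$, integration gives
\[
\sum_{i\text{ good}}|t_i|^{d/s}\le C .
\]
Comparing the $\ell^2$- and $\ell^{d/s}$-norms on $\R^m$, we obtain $\gamma\le\sqrt3\|t\|_2\le Cm^{(1/2-s/d)_+}$. This proves the bound on $\Gamma_n$, and shows that $\Gamma<\infty$ when $s\ge d/2$.

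\paragraph{The case $s<d/2$:}
Divide one cube into $l^d$ equal subcubes, and place a smooth bump of height $cl^{-s}$ inside each. For small enough $c$, independent of $l$, every signed sum of these bumps belongs to $\F$. Their centers give a configuration with zero error in~\eqref{eq:U}, so $U\ge c\,l^{d/2-s}/\shi$ for every $l$. Thus $U=\infty$, and Corollary~\ref{cor:iff} completes the proof. \qed

\end{document}
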